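\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\cvr}{\mathrm{cvr}}
\newcommand{\mst}{\mathrm{mst}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bounds on Policy Relevant Treatment Effects with Multidimensional Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
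This paper derives sharp bounds on policy relevant treatment effects when potential outcomes are mean independent of the treatment and the instruments given a multidimensional unobservable. In this model, Ura and Zhang (2024) obtain convex-relaxation bounds that are valid without threshold crossing and, for a large class of targets, reduce to those of Mogstad, Santos, and Torgovitsky (2018) under it. We construct linear programming bounds that keep both properties and are sharp for every bounded outcome, every instrument, and every integrable target weight. The improvement can be total: the relaxed interval can be almost as long as the range of the outcome when the average treatment effect is point identified. For continuous outcomes and the same large class of targets, we show that the relaxation is sharp if and only if the data are compatible with a weak form of monotonicity, and we bound its loss from above and below. With discrete data the sharp program has polynomial size. With continuous outcomes, a grid version converges at an explicit rate that does not depend on the number of instrument values.

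\medskip
\begin{description}
\item[Keywords:] Partial identification, instrumental variables, convex order, linear programming, monotonicity
\end{description}
\end{abstract}

\newpage
\section{Introduction}

Instrumental variables (IVs) seldom point identify a policy relevant treatment effect (PRTE), but they do bound it. When treatment follows a threshold-crossing rule in a scalar unobservable, PRTEs are linear in the marginal treatment response functions \citep{hv2005}, and \citet*{mst} (hereafter, MST) bound them by linear programming.

Threshold crossing requires everyone to respond to the instrument in the same direction. \citet{uz} (hereafter, UZ) drop it and assume only that potential outcomes are mean independent of the treatment and the instruments given a random vector $V$. The target and the identified moments then become bilinear in unknown functions. UZ relax the products with the envelopes of \citet{mccormick} and obtain convex-relaxation (CvR) bounds. Their main result is that these bounds are always valid and, if the target weights do not depend on $V$, equal the MST bounds whenever threshold crossing holds (their Theorems 4 and 6).

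That result does not say what the method loses when threshold crossing fails, which is the case it was designed for. Information can be lost at two steps. The bilinear moment conditions use only conditional means; UZ prove that they are sharp for binary outcomes and leave other outcomes open. The relaxation then enlarges the feasible set again.

This paper removes both losses under the same assumption. First, we characterize the sharp identified set for the unknown functions by convex-order inequalities, for any outcome distribution (Theorem \ref{thm:sharp}). Second, although that set is not convex, we show that the sharp PRTE bounds are the values of a linear program (Theorem \ref{thm:lp}). This holds for arbitrary instruments and covariates and for weights that depend on $V$. The bounds are never wider than the CvR bounds, and they equal the MST bounds under the conditions of UZ.

Third, we determine when the relaxation is harmless (Theorem \ref{thm:loss}). For weights that do not depend on $V$, its loss is at most the range of the outcome times $\Delta$, the smallest violation of a weak monotonicity condition that the data allow. For continuous outcomes, the CvR bounds are sharp if and only if the data are compatible with that condition. With finitely many instrument values and bounded densities, the loss is at least a constant times $\Delta^2$. The equivalence theorem of UZ is a special case with $\Delta=0$.

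Fourth, the sharp bounds are easy to compute. With $k$ instrument values and $n$ outcome values, the program for the average treatment effect (ATE) has $O(kn^2)$ variables. For continuous outcomes, a grid of $O(n)$ points gives valid bounds, and under density conditions their error is $O(n^{-2})$ with a constant that does not depend on $k$ (Theorems \ref{thm:grid} and \ref{thm:rate}).

Section \ref{sec:model} sets up the model, and Section \ref{sec:id} contains the identification results. Section \ref{sec:comp} treats computation, Section \ref{sec:num} gives examples, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\subsection{Related Literature}

One line of work derives sharp bounds without monotonicity when the instrument is fully independent of the potential outcomes and potential treatments \citep{bp,rr,kitagawa}. The closest paper is \citet*{kmr}. They avoid enumerating response types by working with one instrument value at a time, which gives a linear program that scales linearly in the number of those values. Our finite program has their layout, and for a binary outcome and the ATE it reduces to the known full-independence program. For other outcomes the two models differ, and full-independence bounds can exclude the true value under the assumption of UZ (Example 3). Our latent variables are conditional means, and the data enter through inequalities.

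A second line uses the outcome distribution to bound means of latent groups. \citet{hm} and \citet*{hlm} do so by trimming, with a binary instrument. Our inequalities are the counterpart of their trimming bounds for an arbitrary instrument. \citet{marx} and \citet*{tbs} sharpen the MST bounds with distributional information, but they maintain threshold crossing and full independence. Our sharpness proof uses the theorem of \citet{strassen}, which \citet*{dgm} apply to conditional means in a different problem. Two other standard devices appear in the proofs: approximating couplings by maps \citep{pratelli} and spreading mass to neighboring grid points \citep{madansky}.

A third line gives sufficient conditions for the bounds of \citet{manski} to be sharp \citep{bp,hv2001,kitagawa}. The weakest we know of is the generalized monotonicity of \citet{bai}, stated for finite supports under full independence. Our monotonicity condition adapts theirs, and the sufficiency statement in Theorem \ref{thm:loss} extends their result to the present model. To our knowledge, the converse and the two-sided bounds on the loss are new.

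\section{Model Setup and Target Parameters}\label{sec:model}

We observe a treatment $D\in\{0,1\}$, an outcome $Y=DY_1+(1-D)Y_0$, and a random vector $Z=(Z_0,X)$ of instruments and covariates. The potential outcomes lie in a known interval $I=[y^L,y^U]$ of length $R\in(0,\infty)$. The distribution of $Z$ is unrestricted. We write $\Prob$ and $\E$ for the true distribution and its expectation, and we maintain the assumption of UZ.

\begin{assumption}\label{as:main}
There is a random vector $V$ such that (i) $\E[Y_d\mid D,Z,V]=\E[Y_d\mid X,V]$ for $d=0,1$, and (ii) $V$ is uniform on $\V=[0,1]^K$ given $Z$.
\end{assumption}

Let $\M$ be the set of measurable triples $m=(m_0,m_1,m_D)$ with $m_d(v,x)\in I$ and $m_D(v,z)\in[0,1]$, identified up to null sets. Write $q_1=m_D$ and $q_0=1-m_D$. A distribution $P$ of $(Y_0,Y_1,D,Z,V)$ induces $m_P\in\M$ through
$$m_{P,d}(v,x)=E_P[Y_d\mid V=v,X=x],\qquad m_{P,D}(v,z)=P(D=1\mid V=v,Z=z).$$
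The target parameter is $\Gamma^\star(m_\Prob)$, where
\begin{equation}\label{eq:target}
\Gamma^\star(m)=\sum_{d,d'\in\{0,1\}}\E\Big[\int_\V m_d(v,X)\,q_{d'}(v,Z)\,\omega_{dd'}(v,Z)\,dv\Big]
\end{equation}
and the weights $\omega_{dd'}$ are known or identified, with $\E\int|\omega_{dd'}(v,Z)|dv<\infty$. We call the weights \emph{$V$-free} if they do not depend on $v$. This is the case for the ATE, the effects on the treated and on the untreated, and the average selection bias. We call them \emph{cellwise constant} if there is a partition of $\V$ into Borel cells $\V_1,\dots,\V_J$ on each of which they do not depend on $v$. This also covers $\E[Y_1-Y_0\mid V\in\V^\star]$, and hence every parameter in Table 1 of UZ.

Let $\mathcal P$ be the set of distributions that satisfy Assumption \ref{as:main} and generate the observed law of $(Y,D,Z)$. The sharp identified sets are
$$\M^\circ=\{m_P:P\in\mathcal P\}\qquad\text{and}\qquad \B=\Gamma^\star(\M^\circ).$$

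We compare $\B$ with three sets from the literature, each computed with all IV-like functions. Put $p_d(Z)=\Prob(D=d\mid Z)$ and $g_d(Z)=\E[Y1\{D=d\}\mid Z]$. The \emph{bilinear set} $\M^\bl$ of UZ consists of the $m\in\M$ with
\begin{equation}\label{eq:moments}
\int_\V q_d(v,Z)dv=p_d(Z),\qquad \int_\V m_d(v,X)q_d(v,Z)dv=g_d(Z),\qquad d=0,1,
\end{equation}
and $\B^\bl=\Gamma^\star(\M^\bl)$. The \emph{CvR set} $\B^\cvr$ replaces the product $m_dq_d$ in \eqref{eq:target} and \eqref{eq:moments} by a free function $m_{dD}$ subject to
\begin{equation}\label{eq:mcc}
y^Lq_d\le m_{dD}\le y^Uq_d,\qquad y^L(1-q_d)\le m_d-m_{dD}\le y^U(1-q_d).
\end{equation}
These are the envelopes in Theorem 6 of UZ. The \emph{MST set} $\B^\mst$ is the image of those $m\in\M^\bl$ that depend on $v$ only through $v_1$ and have $m_D(v,z)=1\{v_1\le p_1(z)\}$. Thus $\B^\mst\subseteq\B^\bl\subseteq\B^\cvr$. We say that \emph{threshold crossing holds} if Assumption \ref{as:main} holds with a scalar $V$ and $D=1\{V\le p_1(Z)\}$.

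\subsection{Shape Restrictions}

Let $\theta_d(x)=\int_\V m_d(v,x)dv$ and $\theta=(\theta_0,\theta_1)$. We consider three kinds of restrictions.
\begin{itemize}
\item[(S1)] $\theta\in\Theta$ for a given convex set $\Theta$.
\item[(S2)] $m_0(v,x)\le m_1(v,x)$.
\item[(S3)] $Z$ has finite support, and $m_D(v,z)\le m_D(v,z')$ for each pair $(z,z')$ in a given list of pairs that share a covariate value.
\end{itemize}
Given \eqref{eq:moments}, the linear restrictions that UZ derive from monotone treatment response, monotone treatment selection, and monotone selection on the gain are of the form (S1). Restriction (S2) is their Condition 6. Restriction (S3) includes stochastic monotonicity and its versions for partially ordered instruments. We impose none of these until Proposition \ref{prop:shape}.

\section{Identification Analysis}\label{sec:id}

We first characterize $\M^\circ$, then express the endpoints of $\B$ as values of a linear program, and finally compare $\B$ with $\B^\cvr$.

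\subsection{Sharp Identified Set for $m_\Prob$}

A conditional mean is less dispersed than the variable it averages. The next theorem shows that this is the only information that \eqref{eq:moments} omits. For $G\subseteq I$, define the test functions
$$\Phi_G=\{1,\,-1,\,y,\,-y\}\cup\{(y-t)_+:t\in G\}.$$

\begin{theorem}\label{thm:sharp}
Under Assumption \ref{as:main}, a triple $m\in\M$ belongs to $\M^\circ$ if and only if
\begin{equation}\label{eq:cx}
\int_\V\phi(m_d(v,X))\,q_d(v,Z)\,dv\le\E[\phi(Y)1\{D=d\}\mid Z]\quad\text{a.s.}
\end{equation}
for $d=0,1$ and every $\phi\in\Phi_I$. In that case, \eqref{eq:cx} holds for every continuous convex $\phi$.
\end{theorem}

The affine test functions give \eqref{eq:moments}. If $Y$ takes only the values $y^L$ and $y^U$, the others are redundant because a convex function lies below its chord. This recovers Theorem 3 of UZ. The proof also applies to unbounded $I$ when $Y$ and $m_d$ are square integrable, so it answers their question about general outcomes. Under any restriction $m\in\mathcal R$, the sharp set is $\M^\circ\cap\mathcal R$.

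\subsection{An Exact Linear Program}

The constraints \eqref{eq:cx} are nonlinear in $m$, but they are linear in the distribution of its values. We therefore optimize over that distribution. A \emph{plan} is a joint law $\Pi$ of $(Z,V,M,D)$, with $M=(M_0,M_1)\in I^2$ and $D\in\{0,1\}$, such that
\begin{itemize}
\item[(a)] $Z$ has its observed law, and $V$ is uniform on $\V$ given $Z$;
\item[(b)] $M$ is independent of $Z$ given $(X,V)$.
\end{itemize}
Given (a), condition (b) is linear in $\Pi$: it says that $E_\Pi[f(V,M,X)(s(Z)-\E[s(Z)\mid X])]=0$ for all bounded measurable $f$ and $s$.

A \emph{grid} is a finite subset of $I$ that contains $y^L$ and $y^U$. If $G$ is a grid or $G=I$, let $\LP_G$ be the set of plans with $M\in G^2$ a.s.\ and
\begin{equation}\label{eq:plan}
E_\Pi[\phi(M_d)1\{D=d\}\mid Z]\le\E[\phi(Y)1\{D=d\}\mid Z]\quad\text{a.s.},\qquad d=0,1,\quad\phi\in\Phi_G.
\end{equation}
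Define the linear objective and its extreme values by
\begin{equation}\label{eq:lp}
\Lambda(\Pi)=E_\Pi[M_0\,\omega_{0D}(V,Z)+M_1\,\omega_{1D}(V,Z)],\qquad
\underline\beta_G=\inf_{\LP_G}\Lambda,\qquad\overline\beta_G=\sup_{\LP_G}\Lambda.
\end{equation}

\begin{theorem}\label{thm:lp}
Suppose Assumption \ref{as:main} holds.
\begin{itemize}
\item[(i)] The sharp set $\B$ is an interval with endpoints $\underline\beta_I$ and $\overline\beta_I$. If the weights are cellwise constant, then $\B=\Lambda(\LP_I)$.
\item[(ii)] The bilinear set $\B^\bl$ is an interval with endpoints $\underline\beta_G$ and $\overline\beta_G$ for $G=\{y^L,y^U\}$.
\end{itemize}
\end{theorem}

A plan lets $M$ be random given $(X,V)$, while the model does not. This costs nothing because the extra randomness can be placed in the fine-scale variation of $V$, which barely changes the weights. Part (ii) shows that the nonconvex program of UZ never needed to be relaxed. For every outcome distribution, it has the same value as a linear program in which $M$ takes four values.

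\subsection{Identification Power Loss of Convex-Relaxation Bounds}

In this subsection the weights are $V$-free. Put $c_0(X)=\E[\omega_{01}(Z)\mid X]$ and $c_1(X)=\E[\omega_{10}(Z)\mid X]$. Substituting \eqref{eq:moments}, or its relaxed version, into \eqref{eq:target} gives
\begin{equation}\label{eq:reduced}
\Gamma^\star(m)=C^\star+\E[c_0(X)\theta_0(X)+c_1(X)\theta_1(X)],
\end{equation}
where $C^\star=\E[g_0(\omega_{00}-\omega_{01})+g_1(\omega_{11}-\omega_{10})]$ is identified. Write $\esssup_{z|x}$ and $\essinf_{z|x}$ for essential extrema under the law of $Z$ given $X=x$. The bounds of \citet{manski} on $\theta_d(x)$ are
$$\theta_d^L(x)=\esssup_{z|x}\{g_d(z)+y^L(1-p_d(z))\},\qquad
\theta_d^U(x)=\essinf_{z|x}\{g_d(z)+y^U(1-p_d(z))\}.$$

\begin{lemma}\label{lem:box}
A pair $\theta$ arises from a feasible point of the CvR program if and only if $\theta_d^L(X)\le\theta_d(X)\le\theta_d^U(X)$ a.s.\ for $d=0,1$.
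\end{lemma}

UZ prove the ``only if'' part. The lemma explains why the CvR and Manski bounds coincide in their numerical results. It also shows that $\B^\cvr$ is a closed interval.

We next measure departures from monotonicity. For $m\in\M^\bl$, define
$$e_d(v,x)=\esssup_{z|x}q_d(v,z),\qquad \bar p_d(x)=\esssup_{z|x}p_d(z),\qquad
\delta_d(x)=\int_\V e_d(v,x)dv-\bar p_d(x)\ge0.$$
Thus $\delta_d$ is the gain in take-up of treatment $d$ from choosing the instrument value separately for each $v$. With finitely many instrument values, it vanishes exactly when one value maximizes the probability of choosing $d$ at almost every $v$. This is a stochastic version of generalized monotonicity, and threshold crossing implies it. With a binary instrument and $m_D\in\{0,1\}$, $\delta_d$ is the smaller of the complier and defier shares. Let
$$\delta(m)=\E[|c_0(X)|\delta_0(X)+|c_1(X)|\delta_1(X)],\qquad\Delta=\inf_{m\in\M^\circ}\delta(m).$$
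For given weights, $\Delta$ depends only on the observed distribution. Finally, let $\ell$ be the length of $\B^\cvr$ minus the length of $\B$.

\begin{theorem}\label{thm:loss}
Suppose Assumption \ref{as:main} holds, the weights are $V$-free, and $\bar c=\E[|c_0(X)|+|c_1(X)|]>0$.
\begin{itemize}
\item[(i)] $0\le\ell\le R\Delta$. If $\delta(m)=0$ for some $m\in\M^\circ$, then $\B=\B^\cvr$.
\item[(ii)] Suppose $\Prob(Y\in\{y^L,y^U\})=0$. Then every $m\in\M^\circ$ that attains an endpoint of $\B^\cvr$ has $\delta(m)=0$. Hence $\B=\B^\cvr$ if and only if $\delta(m)=0$ for some $m\in\M^\circ$.
\item[(iii)] If $Z_0$ takes at most $k$ values and the density of $Y$ given $(D,Z)$ is at most $A/R$, then
$$\frac{R\Delta^2}{kA\bar c}\le\ell\le R\Delta.$$
If $y^L+\kappa R\le Y\le y^U-\kappa R$ a.s.\ for some $\kappa>0$, then $\ell\ge2\kappa R\Delta$ for any instrument.
\end{itemize}
\end{theorem}

Example 1 below attains the upper bound in (i), and Example 2 shows that the condition in (ii) cannot be dropped. By (ii), with a continuous outcome the CvR bounds are sharp only if the data could have come from a model that is monotone in the weak sense above. The theorem of UZ follows from the argument for (i), in a stronger form.

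\begin{corollary}\label{cor:mst}
Suppose Assumption \ref{as:main} holds and the weights are $V$-free. Then $\B^\mst$ is either empty or equal to $\B^\cvr$. If threshold crossing holds, then
$$\B=\B^\bl=\B^\cvr=\B^\mst,$$
and these equalities survive any common restriction on $\theta$.
\end{corollary}

Agreement between the MST and CvR bounds is therefore not evidence that either is sharp. They agree whenever the conditional means alone fail to refute threshold crossing.

\section{Computation}\label{sec:comp}

\subsection{Finite-Dimensional Approximation}

Suppose $Z$ has $k$ support points, the weights are constant on $J$ cells, and $G$ is a grid with $n$ points. For $y=(y_0,y_1)\in G^2$, put
$$\rho_{z,d}(j,y)=\Pi(V\in\V_j,M=y,D=d\mid Z=z),\qquad \mu_x(j,y)=\Pi(V\in\V_j,M=y\mid X=x).$$
Then \eqref{eq:lp} optimizes
$$\sum_{z,d,j,y}\Prob(Z=z)\,\rho_{z,d}(j,y)\,\{y_0\,\omega_{0d}(j,z)+y_1\,\omega_{1d}(j,z)\}$$
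over nonnegative arrays subject to
\begin{equation}\label{eq:finite}
\begin{aligned}
\rho_{z,0}(j,y)+\rho_{z,1}(j,y)&=\mu_x(j,y)&&\text{for all }z=(z_0,x),\ j,\ y,\\
\textstyle\sum_y\mu_x(j,y)&=\Prob(V\in\V_j)&&\text{for all }x,\ j,\\
\textstyle\sum_{j,y}\phi(y_d)\rho_{z,d}(j,y)&\le\E[\phi(Y)1\{D=d\}\mid Z=z]&&\text{for all }z,\ d,\ \phi\in\Phi_G.
\end{aligned}
\end{equation}
Any such array comes from a plan in $\LP_G$, obtained by drawing $V$ uniformly within its cell. The program has at most $3Jkn^2$ variables, and its size does not depend on the dimension $K$.

\begin{theorem}\label{thm:grid}
Suppose Assumption \ref{as:main} holds, and let $G\subseteq G'$ be grids.
\begin{itemize}
\item[(i)] $[\underline\beta_I,\overline\beta_I]\subseteq[\underline\beta_{G'},\overline\beta_{G'}]\subseteq[\underline\beta_G,\overline\beta_G]$.
\item[(ii)] If $\Prob(Y\in G)=1$, then $\underline\beta_G=\underline\beta_I$ and $\overline\beta_G=\overline\beta_I$.
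\item[(iii)] If $Z$ has finite support and the weights are cellwise constant, then $\B=[\underline\beta_I,\overline\beta_I]$, and $(\underline\beta_G,\overline\beta_G)\to(\underline\beta_I,\overline\beta_I)$ as the mesh of $G$ tends to zero.
\end{itemize}
\end{theorem}

Every grid thus gives valid bounds. By Theorem \ref{thm:lp}(ii), even the coarsest grid gives bounds at least as tight as the CvR bounds.

\subsection{Approximation Error}

We obtain a rate when the potential outcomes have some variation that $V$ does not explain.

\begin{assumption}\label{as:noise}
For some $\alpha\in(0,1)$ and $d=0,1$, the conditional law of $Y_d$ given $(D,Z,V)$ is a.s.\ at least $\alpha$ times the uniform law on $I$.
\end{assumption}

This assumption does not restrict treatment selection. Let $\bar y=\max\{|y^L|,|y^U|\}$ and
$$B=\bar y\sum_d\E\int_\V\max_{d'}|\omega_{dd'}(v,Z)|dv,$$
so that $|\Lambda|\le B$ on all plans. Write $\mathrm{err}(G)=\max\{\overline\beta_G-\overline\beta_I,\ \underline\beta_I-\underline\beta_G\}$.

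\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{as:main} and \ref{as:noise} hold.
\begin{itemize}
\item[(i)] If $G$ has mesh at most $hR$, then $\mathrm{err}(G)\le12Bh/\alpha$.
\item[(ii)] Suppose the density of $Y$ given $(D,Z)$ is at most $A/R$. If $G$ consists of the points $y^L+Ri^2/(2n^2)$ and $y^U-Ri^2/(2n^2)$ for $i=0,\dots,n$, then
$$\mathrm{err}(G)\le\frac{2AB}{\alpha^2n^2}.$$
\end{itemize}
\end{theorem}

Neither bound involves the number of instrument values. For fixed $A$, $B$, and $\alpha$, accuracy $\epsilon$ in (ii) requires $O(Jk/\epsilon)$ variables in \eqref{eq:finite}.

The shape restrictions also have convex forms for plans. For (S1), set $\theta_d(X)=E_\Pi[M_d\mid X]$. For (S2), require $M_0\le M_1$. For (S3), require that the measure $\Pi((V,M)\in\cdot\,,D=1\mid Z=z)$ be at most its counterpart at $z'$. In the finite program this reads $\rho_{z,1}\le\rho_{z',1}$.

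\begin{proposition}\label{prop:shape}
Suppose $m_\Prob$ satisfies any selection of (S1)--(S3). Then Theorems \ref{thm:lp}, \ref{thm:grid}, and \ref{thm:rate} remain true when these restrictions are imposed on $\M^\circ$, $\M^\bl$, and $\LP_G$. For Theorem \ref{thm:grid}(iii), we also require $\Theta$ to be closed.
\end{proposition}

\section{Numerical Illustration}\label{sec:num}

The three examples have $I=[0,1]$, a binary instrument, and no covariates. Table \ref{tab:ex} reports exact bounds on the ATE.

\medskip
\noindent\textbf{Example 1 (Loss from using only means).}\quad Fix $\varepsilon\in(0,1/4]$, and let $p_1(0)=1/2-\varepsilon$ and $p_1(1)=1/2+\varepsilon$. Given $(D,Z)$, let $Y$ be uniform on an interval of length $\varepsilon/2$ centered at $1/2+\varepsilon Z$. By Theorem \ref{thm:sharp}, the following triple is in $\M^\circ$:
$$(m_0,m_1,m_D)=\begin{cases}(1/2,\ 1/2+\varepsilon,\ z)&\text{if }v_1\le1/2+\varepsilon,\\ (1/2+\varepsilon,\ 1/2,\ 1-z)&\text{otherwise.}\end{cases}$$

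Take any $m\in\M^\circ$, and apply \eqref{eq:cx} with $\phi$ equal to the distance to the support of $Y$ given $Z=z$. Almost everywhere on $\{q_d(\cdot,z)>0\}$, $m_d$ lies in that support. The two supports are disjoint, so $q_d(v,0)q_d(v,1)=0$ for both $d$. This forces $q_d(v,0)+q_d(v,1)=1$, and hence $\theta_d=g_d(0)+g_d(1)$ and $e_d=1$. It follows that $\Delta=1-2\varepsilon$ and $\B=\{2\varepsilon^2\}$. In contrast, Lemma \ref{lem:box} gives
$$\B^\cvr=[-1/2+3\varepsilon/2+\varepsilon^2,\ 1/2-\varepsilon/2+\varepsilon^2].$$
Thus $\ell=R\Delta=1-2\varepsilon$. The CvR interval for the ATE is never longer than $R$, so the loss approaches the largest possible value.

The conditional means do not reveal the problem. They are matched by a threshold-crossing triple with complier means $m_1=3/4+\varepsilon/2$ and $m_0=1/4+\varepsilon/2$. Hence $\B^\mst=\B^\bl=\B^\cvr$ by Corollary \ref{cor:mst}.

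\medskip
\noindent\textbf{Example 2 (Loss from the relaxation).}\quad Let $p_1(0)=p_1(1)=1/2$. Let $Y=Z$ when $D=1$, and let $Y$ be a fair coin when $D=0$. The triple with $m_0=1/2$, $m_1=m_D(\cdot,1)=1\{v_1\le1/2\}$, and $m_D(\cdot,0)=1-m_1$ is in $\M^\circ$.

For any $m\in\M^\bl$, \eqref{eq:moments} forces $m_1=z$ wherever $q_1(v,z)>0$. So $q_1(\cdot,0)$ and $q_1(\cdot,1)$ have disjoint supports and sum to one, which gives $\theta_0=\theta_1=1/2$. The CvR program allows $\theta_1=1/2$ and any $\theta_0\in[1/4,3/4]$. For the target $\E[Y_1]$, we have $\B=\B^\cvr$ although $\Delta=1/2$.

\medskip
\noindent\textbf{Example 3 (Full independence is not a substitute).}\quad Let $p_1(0)=p_1(1)=1/2$. Given $(D,Z)$, let $Y$ equal $1/2\pm(1+Z)/8$ with equal probabilities. The triple with $m_0=m_1=1/2$ and $m_D=1\{v_1\le1/2\}$ is in $\M^\circ$, so Theorem \ref{thm:loss}(i) gives $\B=[-1/2,1/2]$. Under full independence, the disjoint supports would rule out always-takers and never-takers, and the ATE would be zero. Bounds derived under that assumption can therefore miss the true value under Assumption \ref{as:main}.

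\begin{table}[h]
\centering
\caption{Bounds on the ATE}\label{tab:ex}
\begin{tabular}{lccc}
\toprule
&Example 1 ($\varepsilon=0.05$)&Example 2&Example 3\\
\midrule
CvR&$[-0.4225,\ 0.4775]$&$[-0.25,\ 0.25]$&$[-0.5,\ 0.5]$\\
MST&$[-0.4225,\ 0.4775]$&$\emptyset$&$[-0.5,\ 0.5]$\\
Bilinear&$[-0.4225,\ 0.4775]$&$\{0\}$&$[-0.5,\ 0.5]$\\
Sharp&$\{0.005\}$&$\{0\}$&$[-0.5,\ 0.5]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Allowing for multidimensional unobserved heterogeneity does not force a choice between sharpness and linear programming. Under the assumption of UZ, the sharp PRTE bounds are the values of a linear program over the distribution of the marginal treatment responses. For $V$-free weights they equal the CvR and MST bounds under threshold crossing. With a continuous outcome, they improve on the CvR set exactly when the data refute a weak form of monotonicity.

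Our results concern the population distribution, and the program \eqref{eq:finite} requires $Z$ to have finite support. We leave sampling theory and computation with continuous instruments for future work.

\appendix
\section{Proofs}

We use the following measurable version of Strassen's theorem \citep[Theorem 1.3(i)]{lv}. Let $P_s$ and $Q_s$ be probability kernels from a measurable space to $\mathbb R$ with finite first moments. Suppose $P_s$ is below $Q_s$ in convex order for every $s$. Then there is a probability kernel to $\mathbb R^2$ whose value at each $s$ is the law of a pair $(W,Y)$ with $W\sim P_s$, $Y\sim Q_s$, and $E[Y\mid W]=W$. Recall that convex order is equivalent to equal means together with $E(W-t)_+\le E(Y-t)_+$ for all $t$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $m=m_P$ with $P\in\mathcal P$, and let $\phi$ be continuous and convex. Jensen's inequality and Assumption \ref{as:main}(i) give $E_P[\phi(Y_d)\mid D,Z,V]\ge\phi(m_d(V,X))$. Multiplying by $1\{D=d\}$ and taking expectations given $Z$ yields \eqref{eq:cx}.

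Conversely, suppose \eqref{eq:cx} holds on $\Phi_I$. Draw $Z$ from its observed law, $V$ uniformly and independently, and $D$ with success probability $m_D(V,Z)$. The test functions $\pm1$ show that $(D,Z)$ has its observed law. Put
$$W=(1-D)m_0(V,X)+Dm_1(V,X).$$
Apply \eqref{eq:cx} to $\pm y$ and to $(y-t)_+$ for rational $t$, and use continuity in $t$. This shows that, outside one null set of values of $(D,Z)$, the conditional law of $W$ is below the observed conditional law of $Y$ in convex order. On that null set, redefine both laws to be the same point mass.

Disintegrating the martingale couplings gives a kernel $Q(dy\mid W,D,Z)$ that has mean $W$ a.s.\ and reproduces the observed law of $Y$ given $(D,Z)$. Given $(V,D,Z)$, draw $Y$ from this kernel. Set $Y_d=Y$ if $D=d$, and $Y_d=m_d(V,X)$ otherwise. In both cases, $E[Y_d\mid D,Z,V]=m_d(V,X)$. The resulting distribution $P$ belongs to $\mathcal P$, and $m_P=m$.
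\end{proof}

Every $m\in\M$ induces a plan $\Pi_m$, in which $M_d=m_d(V,X)$ and $D=1$ with probability $m_D(V,Z)$ given $(V,Z)$. We have $\Lambda(\Pi_m)=\Gamma^\star(m)$, and \eqref{eq:plan} for $\Pi_m$ is \eqref{eq:cx} for $m$. The next two lemmas are used in the proofs of Theorems \ref{thm:lp} and \ref{thm:grid}.

\begin{lemma}[Rounding]\label{lem:round}
For every plan $\Pi$ and grid $G$, there is a plan $\Pi^G$ with $M\in G^2$ that has the same value of $\Lambda$ and the same left side of \eqref{eq:plan} for every $\phi\in\Phi_G$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1]$ and independent of $(Z,V,M,D)$. If $M_d\in[a,b)$ for adjacent grid points $a<b$, replace $M_d$ by $b$ when $U<(M_d-a)/(b-a)$, and by $a$ otherwise. Leave $M_d=y^U$ unchanged. Conditions (a) and (b) are preserved. Each $\phi\in\Phi_G$ is affine on $[a,b]$, so the conditional expectation of $\phi$ at the new value, given $(Z,V,M,D)$, is $\phi(M_d)$. Both claims follow.
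\end{proof}

\begin{lemma}[Folding]\label{lem:fold}
For every plan $\Pi$, there are $m^1,m^2,\ldots\in\M$ such that $(Z,M,D)$ has the same law under each $\Pi_{m^r}$ as under $\Pi$, and $\Gamma^\star(m^r)\to\Lambda(\Pi)$. If the weights are cellwise constant, we can take $\Gamma^\star(m^r)=\Lambda(\Pi)$.
\end{lemma}

\begin{proof}
By (b), we may write $M=\psi(V,U,X)$, where $\psi$ is measurable and $U$ is uniform on $[0,1]$ and independent of $(Z,V)$. Let $\pi(z,v,y)=\Pi(D=1\mid Z=z,V=v,M=y)$. Define a triple $\tilde m$ on $\V\times[0,1]$ by
$$(\tilde m_0,\tilde m_1)(v,u,x)=\psi(v,u,x),\qquad\tilde m_D(v,u,z)=\pi(z,v,\psi(v,u,x)).$$

Fix a finite Borel partition of $\V$. On each cell $\V_j$ of positive measure, Lebesgue measure is atomless, so there is a measure-preserving Borel map from $\V_j$ to $\V_j\times[0,1]$. Together these maps give a measure-preserving $T=(T^V,T^U):\V\to\V\times[0,1]$ such that $T^V(v)$ lies in the cell of $v$ for almost every $v$. Let $m=\tilde m\circ T$. Under $\Pi_m$, the vector $(Z,T^V(V),M,D)$ has law $\Pi$. Hence $(Z,M,D)$ has the required law, and
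$$|\Gamma^\star(m)-\Lambda(\Pi)|\le\bar y\sum_{d,d'}\E\int_\V|\omega_{dd'}(v,Z)-\omega_{dd'}(T^V(v),Z)|\,dv.$$

If the weights are constant on the cells, the right side is zero. In general, use cubes of side $1/r$. The right side tends to zero when the weights are continuous with compact support. Such functions are dense in $L^1$, and composition with $T^V$ preserves the $L^1$ norm. So the right side tends to zero for all integrable weights.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
We first show that $\B$ and $\B^\bl$ are intervals. For $m,m'\in\M$ and $\lambda\in[0,1]$, define the concatenation
$$m^\lambda(v,\cdot)=\begin{cases}m(v_1/\lambda,v_2,\dots,v_K,\cdot)&\text{if }v_1<\lambda,\\ m'((v_1-\lambda)/(1-\lambda),v_2,\dots,v_K,\cdot)&\text{otherwise.}\end{cases}$$
The left side of \eqref{eq:cx} for $m^\lambda$ is the corresponding convex combination of those for $m$ and $m'$. Thus $\M^\circ$ and $\M^\bl$ are closed under concatenation. For continuous weights with compact support, a change of variables shows that $\lambda\mapsto\Gamma^\star(m^\lambda)$ is continuous on $[0,1]$. For integrable weights, this map is a uniform limit of such maps. It joins $\Gamma^\star(m')$ to $\Gamma^\star(m)$, so both sets are intervals.

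(i) If $m\in\M^\circ$, then $\Pi_m\in\LP_I$ by Theorem \ref{thm:sharp}. Hence $\B\subseteq\Lambda(\LP_I)$. If $\Pi\in\LP_I$, the triples in Lemma \ref{lem:fold} satisfy \eqref{eq:cx}, because \eqref{eq:plan} depends only on the law of $(Z,M,D)$. So they belong to $\M^\circ$. Therefore $\Lambda(\Pi)$ is in the closure of $\B$, and it is in $\B$ when the weights are cellwise constant.

(ii) For $G=\{y^L,y^U\}$, every function in $\Phi_G$ is affine on $I$, and \eqref{eq:cx} on $\Phi_G$ is equivalent to \eqref{eq:moments}. Applying Lemma \ref{lem:round} to $\Pi_m$ gives $\B^\bl\subseteq\Lambda(\LP_G)$. By Lemma \ref{lem:fold}, $\Lambda(\LP_G)$ lies in the closure of $\B^\bl$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:box}]
Integrating the second pair of inequalities in \eqref{eq:mcc} over $v$ gives
\begin{equation}\label{eq:box}
y^L(1-p_d(Z))\le\theta_d(X)-g_d(Z)\le y^U(1-p_d(Z))\quad\text{a.s.},
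\end{equation}
which is equivalent to the stated bounds. Conversely, if \eqref{eq:box} holds, then the functions $m_d=\theta_d(x)$, $m_D=p_1(z)$, and $m_{dD}=g_d(z)$ are feasible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
The function $e_d$ is jointly measurable, because it is the limit of $\E[q_d(v,Z)^r\mid X=x]^{1/r}$ as $r\to\infty$. By Fubini's theorem, $q_d\le e_d$ almost everywhere.

(i) We have $\ell\ge0$ because $\B\subseteq\B^\cvr$. Fix $m\in\M^\circ$ and measurable functions $a_0(x),a_1(x)\in I$. Add a coordinate $u\in[0,1]$, and define $\tilde m_D=1\{u\le m_D(v,z)\}$ and
\begin{equation}\label{eq:modify}
\tilde m_1=\begin{cases}m_1(v,x)&\text{if }u\le e_1(v,x),\\ a_1(x)&\text{otherwise,}\end{cases}
\qquad
\tilde m_0=\begin{cases}m_0(v,x)&\text{if }u>1-e_0(v,x),\\ a_0(x)&\text{otherwise.}\end{cases}
\end{equation}
Almost everywhere, $\tilde m_D=0$ where $u>e_1$, and $\tilde m_D=1$ where $u\le1-e_0$. Thus $m_d$ is changed only where treatment $d$ is not taken, and the left side of \eqref{eq:cx}, integrated over $(v,u)$, is unchanged. Composing with a measure-preserving map $\V\to\V\times[0,1]$ gives an element of $\M^\circ$ with
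$$\tilde\theta_d(x)=\int_\V e_dm_d\,dv+a_d(x)\int_\V(1-e_d)\,dv.$$

As $a_d(x)$ ranges over $I$, $\tilde\theta_d(x)$ sweeps an interval of length $R(1-\bar p_d(x)-\delta_d(x))$. By Lemma \ref{lem:box}, this interval lies in $[\theta_d^L(x),\theta_d^U(x)]$, whose length is at most $R(1-\bar p_d(x))$. The functions $a_0$ and $a_1$ can be chosen separately. By \eqref{eq:reduced}, it follows that $\ell\le R\delta(m)$, and taking the infimum gives $\ell\le R\Delta$. Where $\delta_d(x)=0$, the two intervals coincide. Hence $\delta(m)=0$ implies $\B=\B^\cvr$.

\smallskip
For (ii) and (iii), fix $m\in\M^\circ$. We bound $\theta_d^U-\theta_d$; the argument for $\theta_d-\theta_d^L$ follows by reflecting $I$. By \eqref{eq:moments},
$$\theta_d^U(x)-\theta_d(x)=\essinf_{z|x}\int_\V(1-q_d(v,z))(y^U-m_d(v,x))\,dv.$$
For almost every $z$, the function $w=e_d-q_d(\cdot,z)$ satisfies $0\le w\le\min\{1-q_d,e_d\}$ and $\int w\,dv\ge\delta_d(x)$. For $s>0$, we also have $y^U-m_d\ge s-(m_d-y^U+s)_+$. Therefore
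\begin{equation}\label{eq:gap}
\theta_d^U(x)-\theta_d(x)\ge s\,\delta_d(x)-H_d(s,x),\qquad H_d(s,x)=\int_\V e_d\,(m_d-y^U+s)_+\,dv.
\end{equation}
The distance from $\Gamma^\star(m)$ to either endpoint of $\B^\cvr$ has the form $\sum_d\E[|c_d(X)|\,\mathrm{gap}_d(X)]$. Here $\mathrm{gap}_d$ is $\theta_d^U-\theta_d$ or $\theta_d-\theta_d^L$, depending on the endpoint and on the sign of $c_d$.

(ii) Apply \eqref{eq:cx} to $\phi(y)=(y-y^U+s)_+/s$ and let $s\downarrow0$. This gives
$$\int_\V q_d\,1\{m_d=y^U\}dv\le\Prob(Y=y^U,D=d\mid Z)=0\quad\text{a.s.}$$
By Fubini's theorem, $e_d=0$ almost everywhere on $\{m_d=y^U\}$. Dominated convergence then gives $H_d(s,x)/s\to0$. So \eqref{eq:gap} and its reflection show that $\mathrm{gap}_d(x)=0$ implies $\delta_d(x)=0$. If $m$ attains an endpoint, then $\mathrm{gap}_d=0$ almost surely on $\{c_d\ne0\}$, and hence $\delta(m)=0$. Since $\B^\cvr$ contains its endpoints, the equivalence follows from this and (i).

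(iii) In the first case, $e_d(v,x)\le\sum_zq_d(v,z)$, where the sum is over the at most $k$ support points of $Z$ given $X=x$. By \eqref{eq:cx},
$$H_d(s,x)\le\sum_z\E[(Y-y^U+s)_+1\{D=d\}\mid Z=z]\le\frac{kAs^2}{2R}.$$
So $\Gamma^\star(m)$ is at distance at least $s\Delta-\bar ckAs^2/(2R)$ from each endpoint of $\B^\cvr$. If $\Delta>0$, take $s=R\Delta/(\bar ckA)$ and add the losses at the two endpoints. This gives $\ell\ge R\Delta^2/(kA\bar c)$.

In the second case, take $s=\kappa R$. Then \eqref{eq:cx} gives $q_d\,(m_d-y^U+s)_+=0$ almost everywhere, so $H_d(s,x)=0$ by Fubini's theorem. The loss at each endpoint is therefore at least $\kappa R\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mst}]
Let $m$ be feasible for MST. Almost everywhere, $e_1=1\{v_1\le\bar p_1(x)\}$ and $e_0=1\{v_1>1-\bar p_0(x)\}$, so $\delta_0=\delta_1=0$. Since $m_D$, $e_0$, and $e_1$ take only the values $0$ and $1$, the modification \eqref{eq:modify} does not depend on $u$. It preserves \eqref{eq:moments}, so it is again feasible for MST. By the length comparison in the proof of Theorem \ref{thm:loss}(i), it produces every $\theta$ allowed by Lemma \ref{lem:box}. Hence $\B^\mst=\B^\cvr$.

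If threshold crossing holds, append independent uniform coordinates to the scalar unobservable. This gives an MST-feasible $m$ that lies in $\M^\circ$, and its modifications also lie in $\M^\circ$. The four programs then generate the same set of pairs $\theta$, and the remaining claims follow from \eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
(i) Lemma \ref{lem:round} maps $\LP_I$ into $\LP_{G'}$, and $\LP_{G'}$ into $\LP_G$, without changing $\Lambda$.

(ii) Let $\Pi\in\LP_G$. Both $M_d$ and $Y$ take values in $G$. So both sides of \eqref{eq:plan} with $\phi=(y-t)_+$ are affine in $t$ between adjacent grid points, and the inequality extends to every $t\in I$. Thus $\LP_G\subseteq\LP_I$, which together with (i) proves the claim.

(iii) Let $G_r$ be grids with mesh tending to zero, and let $\Pi_r\in\LP_{G_r}$ be optimal. Replace $V$ by its cell index. The resulting laws live on a compact space, so along a subsequence they converge weakly. The first two constraints in \eqref{eq:finite}, read as identities between measures, pass to the limit. For $t\in I$, choose $t_r\in G_r$ with $t_r\to t$. Since $(y-t_r)_+\to(y-t)_+$ uniformly, \eqref{eq:plan} also passes to the limit.

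Drawing $V$ uniformly within its cell, we obtain $\Pi\in\LP_I$ with $\Lambda(\Pi)=\lim\Lambda(\Pi_r)$ along the subsequence. This argument applies to every subsequence, so (i) gives the convergence. Applied to an optimizing sequence in $\LP_I$, it shows that $\underline\beta_I$ and $\overline\beta_I$ are attained. Theorem \ref{thm:lp}(i) then gives $\B=[\underline\beta_I,\overline\beta_I]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Set $\gamma=6h$ in case (i) and $\gamma=A/(\alpha n^2)$ in case (ii). We show that $\mathrm{err}(G)\le2B\gamma/\alpha$. This is trivial if $\gamma\ge1$, so assume $\gamma<1$. Let $N$ be uniform on $I$, and let $y^c$ be its mean. Fix $\Pi\in\LP_G$, and let $\Pi^\gamma$ be the plan that replaces each $M_d$ by $(1-\gamma)M_d+\gamma y^c$. Write $F_d(\phi)=\E[\phi(Y)1\{D=d\}\mid Z]$.

\smallskip
\noindent\textbf{Step 1.} We show that, for every $\phi\in\Phi_I$,
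\begin{equation}\label{eq:shrink}
E_{\Pi^\gamma}[\phi(M_d)1\{D=d\}\mid Z]\le(1-\gamma)F_d(\phi)+\gamma\,p_d(Z)E\phi(N).
\end{equation}
Condition on $(D,Z)=(d,z)$, and rescale so that $I=[-1/2,1/2]$. Let $W$ have the conditional law of $M_d$ under $\Pi$, and let $Y$ have the observed conditional law. Their means agree, so \eqref{eq:shrink} is an equality for affine $\phi$. Since $(y-t)_+-(t-y)_+$ is affine, reflection reduces the remaining cases to $\phi=(y-t)_+$ with $t\ge0$.

Let $C(t)=E(Y-t)_+$, and let $C^G$ be its piecewise linear interpolant on $G$. The function $t\mapsto E(W-t)_+$ is convex and is at most $C$ on $G$. So it is at most $C^G$ on $I$. Put $\tau=t/(1-\gamma)$ and $s=1/2-\tau$. We must show
$$(1-\gamma)E(W-\tau)_+\le(1-\gamma)C(t)+\gamma(1/2-t)^2/2.$$
The left side is zero if $s\le0$. If $s>0$, then $1/2-t\ge s$, and it suffices to prove
\begin{equation}\label{eq:key}
C^G(\tau)\le C(t)+\gamma s^2/2.
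\end{equation}

Consider case (i). If $\tau\ge1/6$, then $\tau-t=\gamma\tau\ge h$. So $[t,\tau]$ contains a grid point, and $C^G(\tau)\le C(t)$ because $C$ and $C^G$ are nonincreasing. If $\tau<1/6$, then $\gamma s^2/2\ge h/3$. The slopes of the convex function $C$ lie in $[-1,0]$, so $C^G(\tau)\le C(\tau)+h/4\le C(t)+h/4$. This proves \eqref{eq:key}.

Consider case (ii). Choose $i$ such that $a=i^2/(2n^2)\le s\le b=(i+1)^2/(2n^2)$. Since $0\le C''\le A$,
$$C^G(\tau)-C(\tau)\le\frac A2(s-a)(b-s)\le\frac A2\,s\,(\sqrt b-\sqrt a)^2=\frac{As}{4n^2}=\frac{\gamma\alpha s}4.$$
Assumption \ref{as:noise} gives $P(Y>\tau)\ge\alpha s$, so $C(t)-C(\tau)\ge(\tau-t)P(Y>\tau)\ge\gamma\tau\alpha s$. Using $\tau+s=1/2$, we obtain
$$C(t)-C(\tau)+\gamma s^2/2\ge\gamma\alpha s(\tau+s/2)\ge\gamma\alpha s/4.$$
This proves \eqref{eq:key}, and hence \eqref{eq:shrink}.

\smallskip
\noindent\textbf{Step 2.} By Assumption \ref{as:noise}, the law of $Y_d$ given $(D,Z,V)$ is a mixture of the uniform law, with weight $\alpha$, and another law on $I$. The mean of that other law is
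$$M^\circ_d=\frac{m_{\Prob,d}(V,X)-\alpha y^c}{1-\alpha}\in I.$$
Let $\Pi^\circ$ be the law of $(Z,V,M^\circ,D)$ under $\Prob$, which is a plan. Jensen's inequality gives, for $\phi\in\Phi_I$,
\begin{equation}\label{eq:resid}
(1-\alpha)E_{\Pi^\circ}[\phi(M_d)1\{D=d\}\mid Z]\le F_d(\phi)-\alpha\,p_d(Z)E\phi(N).
\end{equation}

\smallskip
\noindent\textbf{Step 3.} Put $\eta=\gamma/(\gamma+\alpha(1-\gamma))$ and $\lambda=\eta(1-\alpha)$. Then
$$\eta\le\gamma/\alpha,\qquad(1-\lambda)\gamma=\eta\alpha,\qquad(1-\lambda)(1-\gamma)=1-\eta.$$
Consider the plan $\Pi'=(1-\lambda)\Pi^\gamma+\lambda\Pi^\circ$. Add $1-\lambda$ times \eqref{eq:shrink} to $\eta$ times \eqref{eq:resid}. The terms in $N$ cancel, and the right side is $F_d(\phi)$. Hence $\Pi'\in\LP_I$.

Let $\Pi^1$ be the plan $\Pi$ with both coordinates of $M$ replaced by $y^c$. Then
$$\Lambda(\Pi')=(1-\eta)\Lambda(\Pi)+\eta\alpha\Lambda(\Pi^1)+\eta(1-\alpha)\Lambda(\Pi^\circ).$$
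Thus $|\Lambda(\Pi')-\Lambda(\Pi)|\le2B\eta\le2B\gamma/\alpha$. Since $\Pi\in\LP_G$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
If $m$ satisfies a restriction, so does $\Pi_m$. It remains to check that each construction above preserves the restrictions.

Rounding preserves conditional means, and hence (S1). It applies the same nondecreasing map, with the same $U$, to $M_0$ and $M_1$, which preserves (S2). It applies the same kernel to both measures in (S3), which preserves their order.

Folding preserves the law of $(Z,M)$, and hence (S1) and (S2). If $z$ and $z'$ share a covariate value, then $(V,M)$ has the same law given either one. The order of measures in (S3) is then the almost sure inequality $\pi(z,\cdot)\le\pi(z',\cdot)$, which $m_D$ inherits.

Concatenation preserves (S1) by convexity, and it preserves (S2) and (S3) pointwise. The weak limits in the proof of Theorem \ref{thm:grid}(iii) preserve (S2) and (S3), and they preserve (S1) when $\Theta$ is closed.

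Finally, in the proof of Theorem \ref{thm:rate}, $\Pi^\gamma$ and $\Pi^\circ$ arise from $\Pi$ and $\Pi_{m_\Prob}$ by applying one increasing affine map to both coordinates of $M$. So they satisfy (S2) and (S3), and so does $\Pi'$. The pair $\theta$ under $\Pi'$ equals $1-\eta$ times its value under $\Pi$ plus $\eta$ times its true value, which preserves (S1).
\end{proof}

\end{document}
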